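\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbbm 1}
\newcommand{\SL}{\textup{SL}}
\newcommand{\SO}{\textup{SO}}
\newcommand{\dist}[1]{\operatorname{d}_{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\product}{prod}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{How to find the closest point in $\SL(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show how to compute a global minimizer of the Frobenius distance from an
arbitrary real square matrix $A$ to the group $\SL(n)$. The local minimizers have
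at most two different vectors of singular values, and the determinants for which
two can occur form precisely the interval $(6,2^n)$. For $\det A>0$ we prove that
the composite-step method of Jaap and Sander converges from every initial iterate,
and that its Lipschitz constant in Hilbert's projective metric equals
$\abs{1-\sqrt{\det A}}$ in every dimension. Two explicit initial iterates suffice to
obtain a global minimizer. A bisection method reaches accuracy $\varepsilon$ for
every $A$, using one singular value decomposition and $O(n\log(n/\varepsilon))$
further operations. Finally, the projection is single-valued and analytic for
$0<\det A<4$. Both endpoints are optimal, and so is our bound on the derivative.
\end{abstract}

\maketitle

\section{Introduction}

Fix a dimension $n\ge2$ and a matrix $A\in\R^{n\times n}$. This article is about
the global minimizers of
\[
 \dist{A}(P)\coloneqq\tfrac12\norm{A-P}_F^2
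 \qquad\text{on}\qquad
 \SL(n)\coloneqq\{P\in\R^{n\times n}:\det P=1\}.
\]
Such minimizers always exist, but the problem is not convex.

Baaijens and Draisma~\cite{BD} showed that for generic $A$ there are $n2^{n-1}$
complex stationary points. Their method finds the closest matrix by going through
all real roots of a polynomial of degree $n2^n$, and they asked whether the root of
smallest absolute value is always the right one~\cite[Problem~4.2]{BD}.
Policastro~\cite{Pol} gave estimates for the distance to $\SL(n)$. Reductions of
invariant nearness problems to singular values are studied in~\cite{DLT} and by
Wang~\cite{Wang}, who also treats determinant constraints for other divergences.
For matrix nearness problems in general see~\cite{NP}.

The work closest to ours is that of Jaap and Sander~\cite{JS}. They locate a global
minimizer in a cone of ordered diagonal matrices, and propose four iterative
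algorithms. For one of these, a composite-step method inspired by
Elser~\cite{Elser}, they prove that accumulation points are stationary if
$\det A\ge1$ \cite[Theorem~5.5]{JS}. This leaves open whether the iterates converge,
how fast they do so, what happens for $\det A<1$, and whether the limit is a closest
point. Indeed, for $n\ge3$ they find several stationary points in the cone, and
regard a reliable computation of the global minimizer as out of reach. We do not
know of a later work that settles these questions.

We first determine the local minimizers. They all lie on a path introduced
in~\cite{JS}. In a suitable parameter, the derivative of the determinant along the
difficult half of this path has the sign of a concave function. Therefore at most
two candidates for the singular values of a minimizer remain, whatever the
dimension. There is only one unless $6<\det A<2^n$, and every determinant in this
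interval does admit two (Theorem~\ref{thm:two}).

We then turn to the composite-step method. For $\det A>0$ its iteration map has the
exact Lipschitz constant
\[
 \abs[\big]{1-\sqrt{\det A}}
\]
in Hilbert's projective metric, and for $\det A>1$ it preserves a partial order.
This leads to our main result, Theorem~\ref{thm:main}. The method converges from
every initial iterate whenever $\det A>0$. For $0<\det A<4$ it converges to the
global minimizer, with a linear error bound that depends on nothing but $\det A$.
For every $\det A>1$, it suffices to run the method from two explicit points and to
keep the better limit: this is a global minimizer. We also characterize convergence
for singular $A$, and show that a damped step converges with rate $\frac13$ whenever
$0\le\det A\le1$. A bisection method covers all matrices at a uniform cost,
including those of negative determinant.

Two examples answer the question of Baaijens and Draisma in the negative and disprove
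\cite[Conjecture~5.4]{JS}, both for all $n\ge3$. In the last chapter we consider the
derivative of the projection. The solvability conditions of \cite[Theorem~7.8]{JS}
involve the unknown stationary point and its multiplier. We give conditions on $A$
alone under which the closest point is unique and depends analytically on~$A$.

The general techniques are classical. Contraction arguments in Hilbert's metric go
back to Birkhoff~\cite{Birkhoff}, and for monotone iteration from below and above
see~\cite{Amann}. Theorem~\ref{thm:two} resembles the result of
Mart\'inez~\cite{Martinez} that a quadratic function on a sphere has at most one
local minimizer that is not global.

\begin{remark}[Two candidates]
Let $n=3$ and $A=\alpha I$. For $\alpha=\frac{91}{48}$ the two candidates are $I$ and
$\diag(\frac43,\frac43,\frac9{16})$, with $\norm{A-P}_F^2=\frac{5547}{2304}$ and
$\frac{5554}{2304}$, respectively. For $\alpha=\frac{35}{18}$ they are $I$ and
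$\diag(\frac32,\frac32,\frac49)$, with the values $\frac{867}{324}$ and
$\frac{857}{324}$. So either of the two can be the closer one.
\end{remark}

\tableofcontents

\section{Reduction to diagonal matrices}

The reduction to diagonal matrices is known~\cite{BD,JS,Pol}. We need a version that
applies to local minimizers and keeps the sign of the determinant. Every matrix has a
signed singular value decomposition
\begin{equation}\label{eq:svd}
 A=U\diag(a)V^T,\qquad U,V\in\SO(n),\qquad a_1\ge\dots\ge a_{n-1}\ge\abs{a_n},
\end{equation}
and $a$ is determined by $A$. The vector $a$ is ordered in this way throughout.
Operations on vectors are meant componentwise, $\one=(1,\dots,1)^T$, and
\begin{gather*}
 \product(x)\coloneqq x_1\cdots x_n,\qquad D\coloneqq\product(a)=\det A,\qquad
 \dist{a}(p)\coloneqq\tfrac12\norm{p-a}_2^2,\\
 M\coloneqq\{p\in\R^n_{>0}:\product(p)=1\},\qquad
 C_n\coloneqq\{x\in\R^n:x_1\ge\dots\ge x_n\}.
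\end{gather*}
Stationary points and minimizers of $\dist{a}$ always refer to all of $M$, even if they
are required to lie in the order cone $C_n$. The stationarity conditions on $\SL(n)$
and on $M$ are
\begin{equation}\label{eq:stationary}
 A=P+\lambda P^{-T}\qquad\text{and}\qquad a=p+\lambda p^{-1},
\end{equation}
with a multiplier $\lambda\in\R$. The second one implies
\begin{equation}\label{eq:pm}
 a_i\pm a_j=(p_i\pm p_j)\Big(1\pm\frac{\lambda}{p_ip_j}\Big).
\end{equation}

At a stationary point $P$, the second derivative of $\dist{A}$ on $\SL(n)$ is the
Hessian of $\dist{A}+\lambda\log\det$ on the tangent space, that is,
\[
 Q(X)=\norm{X}_F^2-\lambda\tr(P^{-1}XP^{-1}X),\qquad \tr(P^{-1}X)=0.
\]
If $P=U\diag(p)V^T$ and $X=UYV^T$, then
$Q(X)=\sum_{i,j}\big(Y_{ij}^2-\lambda Y_{ij}Y_{ji}/(p_ip_j)\big)$. Thus $Q$ splits
orthogonally. With matrix units $E_{ij}$, it has the eigenvalues
\begin{equation}\label{eq:offdiag}
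 1\mp\frac{\lambda}{p_ip_j}\qquad\text{for}\quad Y=E_{ij}\pm E_{ji},\quad i<j,
\end{equation}
and for $Y=\diag(y)$ it reduces to the second derivative of $\dist{a}$ on $M$,
\[
 Q_0(y)=\sum_{i=1}^n\Big(1-\frac\lambda{p_i^2}\Big)y_i^2,\qquad
 \sum_{i=1}^n\frac{y_i}{p_i}=0 .
\]

\begin{lemma}\label{lem:reduction}
Let $P$ be a local (global) minimizer of $\dist{A}$ on $\SL(n)$. Then
$P=U\diag(p)V^T$ for some decomposition~\eqref{eq:svd} and a local (global) minimizer
$p\in C_n$ of $\dist{a}$. Conversely, if $p$ is a global minimizer of $\dist{a}$, then
$U\diag(p)V^T$ is a global minimizer of $\dist{A}$ for every
decomposition~\eqref{eq:svd}.
\end{lemma}

\begin{proof}
Write $P=U\diag(p)V^T$ with $U,V\in\SO(n)$ and $p\in M\cap C_n$. By
\eqref{eq:stationary} we have $A=U\diag(a')V^T$ with $a'=p+\lambda p^{-1}$. The
eigenvalues~\eqref{eq:offdiag} are nonnegative, so the identity~\eqref{eq:pm} gives
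$a'_i\pm a'_j\ge0$ for $i<j$. Hence $a'=a$. Since
$\dist{A}(U\diag(q)V^T)=\dist{a}(q)$ for all $q\in M$, the first claim follows. In
particular the two problems have the same minimal value, which gives the second claim.
\end{proof}

The freedom in the choice of $U$ and $V$ usually has no effect.

\begin{lemma}\label{lem:independent}
Suppose that $a_{n-1}+a_n>0$, and that $p_i=p_j$ whenever $a_i=a_j$. Then
$U\diag(p)V^T$ is the same for all decompositions~\eqref{eq:svd}.
\end{lemma}

\begin{proof}
Here $a_i^2=a_j^2$ implies $a_i=a_j$. By interpolation, $V\diag(p)V^T$ and
$B\coloneqq V\diag(a)V^T$ are therefore fixed polynomials in $A^TA$. As $B$ has rank at
least $n-1$, the equation $A=(UV^T)B$ determines $UV^T\in\SO(n)$.
\end{proof}

\section{The local minimizers}

\subsection{The convex case}

For $D\le1$ there is nothing to choose from. For $a\ge0$ the following is contained
in~\cite{JS}.

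\begin{lemma}\label{lem:convex}
If $D>1$, then every stationary point of $\dist{a}$ has $\lambda>0$. If $D\le1$, then
there is exactly one stationary point. It has $\lambda=-\tau^2$ and
\begin{equation}\label{eq:tau}
 p_i=\frac{a_i}2+\sqrt{\frac{a_i^2}4+\tau^2}\qquad\text{for some $\tau\in[0,1]$.}
\end{equation}
\end{lemma}

\begin{proof}
If $\lambda>0$, then $a>p$ and so $D>1$. If $D>1$, then $a>0$, and $\lambda\le0$ would
give $a\le p$ and hence $D\le1$. Now let $D\le1$. Then $p_i$ is a positive root of
$x^2-a_ix+\lambda$ with $\lambda\le0$, which gives the formula in~\eqref{eq:tau}. The
product of these expressions increases strictly with $\tau\ge0$, so the global minimizer
is the only stationary point. It lies in $C_n$, and~\eqref{eq:pm} yields
$\tau^2\le p_{n-1}p_n\le1$.
\end{proof}

\subsection{The determinant along the solution path}

In this section and the next let $D>1$. We reparametrize the solution path of
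\cite[Definition~3.9]{JS} by its last component. For $-1<u<1$ and $i<n$ set
\[
 \rho_i\coloneqq\frac{a_n}{a_i}\in(0,1],\qquad
 v_i(u)\coloneqq\sqrt{1-\rho_i^2(1-u^2)},
\]
and note that $\abs u\le v_i<1$. Define
\[
 \gamma_i(u)\coloneqq\frac{a_i}2(1+v_i)\quad(i<n),\qquad
 \gamma_n(u)\coloneqq\frac{a_n}2(1-u),\qquad
 \lambda(u)\coloneqq\frac{a_n^2}4(1-u^2).
\]
Each $\gamma_i(u)$ is a root of $x^2-a_ix+\lambda(u)$, and for $i<n$ it is the larger
one. It follows that $\gamma(u)\in C_n$, and that $\gamma(u)$ is a stationary point
whenever $u$ is a zero of
\begin{equation}\label{eq:g}
 g(u)\coloneqq\log\product(\gamma(u))
 =\log\frac D{2^n}+\log(1-u)+\sum_{i<n}\log(1+v_i).
\end{equation}
This function tends to $\log D>0$ at $-1$ and to $-\infty$ at $1$.

\begin{lemma}\label{lem:onpath}
A stationary point $p\in C_n$ equals $\gamma(u)$ with $u=1-2p_n/a_n$ in each of the
following cases:
\begin{enumerate}
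 \item $p$ is a local minimizer;
 \item $p_{n-1}>p_n$, which always holds if $a_{n-1}>a_n$;
 \item $p_n\ge a_n/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $0<p_n<a_n$ and $\lambda=p_n(a_n-p_n)=\lambda(u)$. The roots of
$x^2-a_ix+\lambda$ are $p_i$ and $\lambda/p_i$, so it suffices to show
$\lambda\le p_{n-1}^2$. If this failed in the first case, then $Q_0$ would be negative at
$(0,\dots,0,p_{n-1},-p_n)^T$. (Wang~\cite{Wang} uses this kind of argument for other
divergences.) In the second case~\eqref{eq:pm} gives $\lambda\le p_{n-1}p_n$. In the
third, $\lambda=p_n(a_n-p_n)\le p_n^2$.
\end{proof}

To count the zeros of $g$ we introduce, for $0<u<1$,
\begin{equation}\label{eq:h}
 h(u)\coloneqq\sum_{i<n}\frac u{v_i}-1-nu,
 \qquad\text{with derivative}\qquad
 h'(u)=\sum_{i<n}\frac{1-\rho_i^2}{v_i^3}-n .
\end{equation}
We split $(-1,1)$ into the three sets
\begin{align*}
 I_-&\coloneqq(-1,0]\cup\{u\in(0,1):h(u)\le0,\ h'(u)>0\},\\
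 I_0&\coloneqq\{u\in(0,1):h(u)>0\},\\
 I_+&\coloneqq\{u\in(0,1):h(u)\le0,\ h'(u)\le0\}.
\end{align*}

\begin{lemma}\label{lem:shape}\mbox{}
\begin{enumerate}
 \item On $(0,1)$ the function $h$ is concave, $h(u)\le n-2-nu$, and
  $(1-u^2)g'(u)=h(u)$.
 \item The sets $I_-,I_0,I_+$ are consecutive intervals, where $I_0$ is open and may be
  empty. The function $g$ decreases strictly on $I_-$ and on $I_+$, and increases
  strictly on $I_0$.
 \item If $a_{n-1}=a_n$, then $I_-=(-1,0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each $v_i$ increases on $(0,1)$, so $h'$ is nonincreasing. The upper bound follows
from $v_i\ge u$. From $v_i'=\rho_i^2u/v_i$ and $1-v_i^2=\rho_i^2(1-u^2)$ we get
\[
 (1-u^2)\frac{v_i'}{1+v_i}=\frac{u(1-v_i)}{v_i}=\frac u{v_i}-u .
\]
Summing over $i<n$ and subtracting $1+u$ gives the formula for $g'$.

(2) By concavity, $I_-$ is an initial segment of $(-1,1)$ and $I_+$ is a final segment.
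Since $h$ is concave, analytic, and negative near $1$, it has at most two zeros. This
gives strict monotonicity for $u>0$. On $(-1,0]$ every component of $\gamma$ decreases
strictly.

(3) Here $v_{n-1}=u$ for $u>0$, so $h(0+)\ge0$. If $h'(u)>0$, then $h$ increases
strictly on $(0,u]$, and therefore $h(u)>0$.
\end{proof}

Thus $g$ has at most three zeros, and exactly one if $I_0$ is empty. A zero in $I_-$ is
the smallest one, and a zero in $I_+$ is the largest.

\subsection{Second derivatives, and bounds on the determinant}

The function $h$ also decides which zeros give minimizers. For $0<u<1$ and $i<n$ put
$c_i\coloneqq(1-v_i)/(2v_i)$ and $b\coloneqq(1-u)/(2u)$. Then
\begin{equation}\label{eq:c}
 0<c_i\le b,\qquad \frac{h(u)}{2u}=\sum_{i<n}c_i-(1+b).
\end{equation}

\begin{lemma}\label{lem:second}
Let $g(u)=0$. The form $Q_0$ at $p=\gamma(u)$ is positive definite if $u<0$, if $u=0$ and
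$a_{n-1}>a_n$, or if $u>0$ and $h(u)<0$. If $u\in I_0$, then $p$ is not a local minimizer.
\end{lemma}

\begin{proof}
We have $\lambda/p_i^2=(1-v_i)/(1+v_i)$ for $i<n$, and $\lambda/p_n^2=(1+u)/(1-u)$. In
the first two cases the first $n-1$ coefficients of $Q_0$ are positive and the last is
nonnegative, which suffices on the tangent space. For $u>0$ write $y=pz$ with
$\sum_iz_i=0$. By the Cauchy--Schwarz inequality,
\[
 \frac{Q_0(y)}\lambda
 =\sum_{i<n}\frac{z_i^2}{c_i}-\frac1{1+b}\Big(\sum_{i<n}z_i\Big)^2
 \ge\Big(1-\frac{\sum_{i<n}c_i}{1+b}\Big)\sum_{i<n}\frac{z_i^2}{c_i},
\]
with equality if $z_i=c_i$ for $i<n$. By~\eqref{eq:c}, the first factor on the right has
the sign of $-h(u)$.
\end{proof}

\begin{lemma}\label{lem:window}
Let $D\notin(6,2^n)$ and $a\ne2\cdot\one$. Then $g$ has exactly one zero $u$, and
$h(u)<0$ if $u>0$.
\end{lemma}

\begin{proof}
We first claim that
\begin{equation}\label{eq:six}
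 \exp g(u)\le\frac D6(1-u^2)\qquad\text{whenever $0<u<1$ and $h(u)\ge0$.}
\end{equation}
Let $\varphi(c)\coloneqq(1+2c)/(1+c)$. Then $\varphi(c_i)=2/(1+v_i)$ and
$\varphi(b)=2/(1+u)$, and $\log\varphi$ is increasing and concave on $[0,\infty)$ and
vanishes at $0$. By~\eqref{eq:c} we have $\sum_{i<n}c_i\ge1+b$, which forces $n\ge3$.
Decrease the $c_i$, keeping them nonnegative, until their sum is $1+b$. As no entry
exceeds $b$, the resulting vector is majorized by $(\max\{b,1\},\min\{b,1\},0,\dots,0)$.
Karamata's inequality gives $\prod_{i<n}\varphi(c_i)\ge\varphi(b)\varphi(1)$, and so
\[
 D\exp(-g(u))=\frac2{1-u}\prod_{i<n}\varphi(c_i)
 \ge\frac2{1-u}\cdot\frac2{1+u}\cdot\frac32 .
\]
This is~\eqref{eq:six}.

Let $D\le6$. By~\eqref{eq:six}, $h$ is negative at each positive zero of $g$. If $I_0$ is
empty, there is only one zero. If $I_0=(u_1,u_2)$ is not empty, then $h(u_2)=0$, and
hence $g\le g(u_2)<0$ on $I_0\cup I_+$. The only zero then lies in $I_-$.

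Let $D\ge2^n$. For $0\le u\le\frac{n-2}n$ we have
\[
 \exp g(u)\ge\frac D{2^n}(1-u)(1+u)^{n-1}\ge1,
\]
because the middle expression increases strictly there. Equality throughout requires
$u=0$, $D=2^n$ and all $\rho_i=1$, that is, $a=2\cdot\one$. Also $g(u)>g(0)$ for $u<0$.
So all zeros lie in $(\frac{n-2}n,1)$, where $h<0$ and $g$ decreases strictly.
\end{proof}

\subsection{At most two candidates}

We return to arbitrary $D$. The interval $(6,2^n)$ is understood to be empty for $n=2$.

\begin{theorem}\label{thm:two}
The function $\dist{a}$ has at most two local minimizers in $C_n$. If $D>1$, each of them
has the form $\gamma(u)$, where $u$ is the zero of $g$ in $I_-$ or the zero in $I_+$.
If $D\notin(6,2^n)$, there is exactly one.

Conversely, for each $D\in(6,2^n)$ there is a matrix $A$ with determinant $D$ and
distinct singular values such that $\dist{A}$ has two strict local minimizers on
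$\SL(n)$ whose singular values differ.
\end{theorem}

\begin{proof}
The first two assertions follow from Lemmas~\ref{lem:convex}--\ref{lem:second}. The third
follows from Lemmas~\ref{lem:convex} and~\ref{lem:window}, unless $a=2\cdot\one$. In that
case $I_0$ is empty if $n=2$. If $n\ge3$, the zero in $I_-$ is $u=0$, and
$\gamma(0)=\one$ is not a local minimizer, because
\[
 \dist{a}(\exp\xi)=\frac n2+\frac13\sum_{i=1}^n\xi_i^3+O(\norm\xi^4)
 \qquad\text{for $\xi\perp\one$.}
\]

For the converse fix $D\in(6,2^n)$. The vector $a$ is determined by $D$ and the numbers
$\beta_i\coloneqq v_i(0)$, which may be chosen freely subject to
$1>\beta_1\ge\dots\ge\beta_{n-1}\ge0$. Begin with $\beta_{n-1}=0$. On the convex set
\[
 1>\beta_1>\dots>\beta_{n-2}>0,\qquad\beta_{n-2}<\tfrac13,
\]
the product $\prod_i(1+\beta_i)$ takes all values in $(1,2^n/6)$. By~\eqref{eq:g} we can
therefore arrange that $g(0)=0$. As $u\downarrow0$,
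\[
 \frac{h(u)}u\to\sum_{i\le n-2}\frac1{\beta_i}-n>(n-3)+3-n=0,
\]
so $g(u_*)>0$ for some $u_*>0$. Decrease $\beta_{n-2}$ slightly, and then increase
$\beta_{n-1}$ by a sufficiently small amount. Now the $a_i$ are distinct and
$g(0)<0<g(u_*)$. Hence $g$ has a negative zero, $I_0=(u_1,u_2)$ is not empty, and
$g(u_2)>0$. There is thus another zero to the right of $u_2$, where $h<0$ by concavity.
At both zeros $Q_0$ is positive definite by Lemma~\ref{lem:second}. The
eigenvalues~\eqref{eq:offdiag} are positive by~\eqref{eq:pm}, so $Q$ is positive
definite too.
\end{proof}

\section{The composite step in logarithmic coordinates}

In this chapter $a\ge0$, and we abbreviate
\[
 \sigma\coloneqq\operatorname{sign}(D-1),\qquad \kappa\coloneqq\abs[\big]{1-\sqrt D}.
\]
For $p\in M$, the function $\mu\mapsto\product(a-\mu p^{-1})$ decreases strictly from
$\infty$ to $0$ on $(-\infty,\min_ia_ip_i]$. So there is a unique $\mu=\mu(p)$ with
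\[
 T(p)\coloneqq a-\mu p^{-1}\in M,
\]
and it has the sign $\sigma$. The composite-step method of \cite[Section~5.2]{JS} is the
iteration $p^{k+1}=T(p^k)$. The fixed points of $T$ are the stationary points of
$\dist{a}$. By the implicit function theorem, $T(p)$ depends smoothly on $a$ and~$p$.

\subsection{The derivative of the iteration map}

If $D=1$, then $T$ is constant. Otherwise define positive weights
\[
 w_i\coloneqq\frac{\abs\mu}{p_iT(p)_i},\qquad S\coloneqq\sum_{i=1}^nw_i .
\]
Since $a_i=T(p)_i(1+\sigma w_i)$, they satisfy at every $p\in M$
\begin{equation}\label{eq:weights}
 1+\sigma w_i\ge0,\qquad\prod_{i=1}^n(1+\sigma w_i)=D .
\end{equation}
As in~\cite{JS}, we identify $M$ with the hyperplane $\one^\perp$ by taking logarithms.

\begin{lemma}\label{lem:jacobian}
Let $D\ne1$. The derivative of $F\coloneqq\log\circ\,T\circ\exp$ at $\log p$ is the
restriction of $\sigma J$ to $\one^\perp$, where $J\coloneqq\diag(w)-ww^T/S$. In components,
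\[
 (Jz)_i=w_i(z_i-\bar z),\qquad\bar z\coloneqq\frac1S\sum_{l=1}^nw_lz_l .
\]
\end{lemma}

\begin{proof}
Vary $\log p$ in the direction $z$, and let $\ell$ be the resulting derivative of
$\log\abs\mu$. The derivative of $\log(a_i-\mu/p_i)$ is $\sigma w_i(z_i-\ell)$. These
numbers sum to zero because $T(p)\in M$, and so $\ell=\bar z$.
\end{proof}

\subsection{The Lipschitz constant}

Let $\osc(z)\coloneqq\max_iz_i-\min_iz_i$. This is a norm on $\one^\perp$, where it
dominates the maximum norm. Hilbert's projective distance of two positive vectors is
\[
 \delta(p,q)\coloneqq\osc(\log p-\log q).
\]

\begin{lemma}\label{lem:osc}
Let $D\ne1$ and $i\ne j$, with $x\coloneqq w_i\ge y\coloneqq w_j$. The smallest constant
$L$ such that $\abs{(Jz)_i-(Jz)_j}\le L\osc(z)$ for all $z\in\one^\perp$ is
\begin{equation}\label{eq:L}
 L=x-(x-y)\frac xS .
\end{equation}
It satisfies $L\le\kappa$. For $D>1$, equality requires $n=2$ and $x=y$.
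\end{lemma}

\begin{proof}
The coefficients of the linear form $xz_i-yz_j-(x-y)\bar z$ sum to zero. That of $z_i$
is~\eqref{eq:L}, and all others are nonpositive. This gives the inequality, and equality
holds for $z=e_i-\one/n$.

Let $D>1$ and $R\coloneqq S-x\ge y$. Then
\[
 L=\frac{x(R+y)}{x+R}\le\frac{2xR}{x+R}\le\sqrt{xR},
 \qquad
 \big(1+\sqrt{xR}\big)^2\le(1+x)(1+R)\le D,
\]
where the last step uses~\eqref{eq:weights}. So $L\le\kappa$, and equality requires
$y=R=x$.

Let $D<1$, so that $x\le1$. Put
\[
 m\coloneqq1-\frac{x+y}2,\qquad r\coloneqq S-x-y\ge0,\qquad t\coloneqq S-2x\le r .
\]
By~\eqref{eq:weights} and~\eqref{eq:L},
\[
 D\le(1-x)(1-y)e^{-r}\le m^2e^{-r},\qquad 1-L=m-\frac{(x-y)t}{2S}.
\]
If $t\le0$, then $1-L\ge m\ge\sqrt D$. Suppose that $t>0$. From
$2mx-(x-y)=(1-x)(x+y)\ge0$ we get $x-y\le2mx\le2m$, and hence
$(x-y)(2+t)\le2m(2x+t)=2mS$. Consequently,
\[
 1-L\ge m-\frac{mt}{2+t}=\frac m{1+t/2}\ge me^{-t/2}\ge me^{-r/2}\ge\sqrt D .\qedhere
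\]
\end{proof}

The matrix $J$ is symmetric, $J\one=0$, and $z^TJz=\sum_iw_i(z_i-\bar z)^2\ge0$.
Applying the lemma to eigenvectors in $\one^\perp$, we see that
\begin{equation}\label{eq:spectrum}
 \text{all eigenvalues of $J$ lie in $[0,\kappa]$.}
\end{equation}

\begin{theorem}\label{thm:lipschitz}
For all $a\ge0$ and $p,q\in M$,
\[
 \delta(T(p),T(q))\le\abs[\big]{1-\sqrt D}\;\delta(p,q).
\]
For each $a>0$ the constant is the smallest possible. If $D=4$ and $p\ne q$, the
inequality is strict.
\end{theorem}

\begin{proof}
We may assume $D\ne1$. Integrating the derivative of $F$ along the segment from $\log p$
to $\log q$ gives the inequality.

Let $a>0$. Every positive vector $w$ that satisfies~\eqref{eq:weights} is the weight
vector of exactly one $p\in M$. Indeed, $T(p)$ must be $p'\coloneqq a/(\one+\sigma w)\in M$,
and since $a-p'=\sigma wp'$, this happens precisely if $p$ is proportional to
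$(wp')^{-1}$. Choose $w_1=w_2$ and let the other weights, if any, tend to zero. Then the
constant~\eqref{eq:L} of the pair $(1,2)$ is $w_1$, which tends to $\kappa$. This proves
optimality.

If $D=4$, then $L=1$ requires $w=(1,1)^T$. This occurs at no more than one point of the
segment, so the integrated inequality is strict.
\end{proof}

\subsection{An invariant order}

For $D>4$ the map $T$ is no contraction, but another structure is available. For
$p,q\in M\cap C_n$ we write
\[
 p\preceq q\qquad\text{if}\qquad\frac{p_i}{p_n}\le\frac{q_i}{q_n}\quad\text{for all $i$.}
\]
This is a partial order with least element $\one$. Multiplying the inequalities shows that
$p\preceq q$ implies $p_n\ge q_n$.

\begin{lemma}\label{lem:order}
Let $D>1$. Then $T$ maps $M\cap C_n$ into itself, and $p\preceq q$ implies
$T(p)\preceq T(q)$.
\end{lemma}

\begin{proof}
The first claim is \cite[Lemma~5.2]{JS}, and holds because $\mu>0$. It shows that $w_n$ is
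the largest weight at each point of $M\cap C_n$. Let $z\coloneqq\log q-\log p$. Its
smallest entry is $z_n$, so $z_n-\bar z\le0$, and
\[
 (Jz)_i=w_i(z_i-\bar z)\ge w_i(z_n-\bar z)\ge w_n(z_n-\bar z)=(Jz)_n .
\]
The segment from $\log p$ to $\log q$ stays in $C_n$. Integrating along it gives the claim.
\end{proof}

\section{Algorithms that find a global minimizer}

By Lemma~\ref{lem:reduction}, it is enough to compute one decomposition~\eqref{eq:svd} and
a global minimizer $p$ of $\dist{a}$, and to return $U\diag(p)V^T$.

\subsection{The composite-step method}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $a\ge0$, $p^0\in M$, and $p^{k+1}=T(p^k)$.
\begin{enumerate}
 \item If $D>0$, the whole sequence $(p^k)$ converges to a stationary point. If $D=0$, it
  does so if and only if $p^0_i=p^0_j$ whenever $a_i=a_j=0$.
 \item If $D\le4$, the global minimizer $p^*$ is the only stationary point in $M$. If
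  $0<D<4$, then for all $p^0$ and all $k\ge1$
  \[
   \norm{\log p^k-\log p^*}_\infty\le2\,\abs{\log D}\;\abs[\big]{1-\sqrt D}^{\,k-1}.
  \]
 \item If $D>1$, the sequences started at
  \[
   \one\qquad\text{and}\qquad\hat a\coloneqq(a_1,\dots,a_{n-1},a_n/D)^T
  \]
  converge to stationary points $p^\flat$ and $p^\sharp$ in $C_n$, respectively. Every
  stationary point $p\in C_n$ satisfies $T^k(\one)\preceq p\preceq T^k(\hat a)$ for all $k$,
  and every local minimizer in $C_n$ equals $p^\flat$ or $p^\sharp$. In particular,
  whichever of $p^\flat$ and $p^\sharp$ is closer to $a$ is a global minimizer.
\end{enumerate}
\end{theorem}

The proof uses one more auxiliary fact.

\begin{lemma}\label{lem:finite}
If $D>1$, then $\dist{a}$ has only finitely many stationary points in $M$.
\end{lemma}

\begin{proof}
At a stationary point, $s\coloneqq(a_n^2/4-\lambda)^{1/2}$ lies in $[0,a_n/2]$, and
\[
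 p_i=\frac{a_i}2\pm\sqrt{\frac{a_i^2-a_n^2}4+s^2}.
\]
The square root is either analytic on $\R$ or equal to $s$. For each choice of signs, the
product of these expressions therefore extends to an analytic function of $s\in\R$. Its
value at $a_n/2$ is $D$ or $0$. So it takes the value $1$ only finitely often on
$[0,a_n/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with (2). Uniqueness follows from Lemma~\ref{lem:convex} if $D=0$, and from
Theorem~\ref{thm:lipschitz} if $0<D\le4$. Let $0<D<4$; the case $D=1$ is trivial. The
numbers $\log(a_i/T(p)_i)=\log(1+\sigma w_i)$ have a common sign and add up to $\log D$.
Thus $\delta(a,T(p))\le\abs{\log D}$ for every $p$, and
$\delta(p^1,p^*)\le2\abs{\log D}$. Theorem~\ref{thm:lipschitz} gives the estimate.

This also proves (1) for $0<D<4$. Next let $D\ge4$. We use the descent property of
\cite[Lemma~5.3]{JS} in a strict form. The inequality of arithmetic and geometric means gives
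$\langle p^{-1},T(p)\rangle\ge n$, with equality only if $T(p)=p$. Hence
\[
 \norm{p^{-1}}_2\norm{a-T(p)}_2=\langle p^{-1},a-T(p)\rangle
 \le\langle p^{-1},a-p\rangle\le\norm{p^{-1}}_2\norm{a-p}_2,
\]
and $\dist{a}(T(p))<\dist{a}(p)$ unless $T(p)=p$. For $k\ge1$ the iterates lie in the compact
set $\{p\in M:p\le a\}$. At an accumulation point $p$, both $\dist{a}(p)$ and
$\dist{a}(T(p))$ equal $\lim_k\dist{a}(p^k)$, so $T(p)=p$. By compactness and continuity,
$p^{k+1}-p^k\to0$, which is the conclusion of \cite[Theorem~5.5]{JS}. A bounded sequence with
this property has a connected set of accumulation points. By Lemma~\ref{lem:finite} that set
is a single point.

Now let $D=0$ and $Z\coloneqq\{i:a_i=0\}$. For $i,j\in Z$ we have
$T(p)_i/T(p)_j=p_j/p_i$, so convergence requires $p^0$ to be constant on $Z$. Suppose that
it is. Let $K$ be the set of all $p\in M$ that are constant on $Z$ and satisfy
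$\delta(p,p^*)\le\delta(p^0,p^*)$. It is compact, $\log K$ is convex, $p^*\in K$
by~\eqref{eq:tau}, and $T(K)\subset K$ by Theorem~\ref{thm:lipschitz}. We have $w_i=1$ for
$i\in Z$ and $w_i<1$ otherwise. If $z$ is constant on $Z$, then $(Jz)_i=(Jz)_j$ for
$i,j\in Z$. For every other pair, \eqref{eq:L} is a proper convex combination of $x\le1$ and
$y<1$, and by compactness it stays uniformly below $1$ on $K$. So $T$ is a contraction on
$K$, and (1) is proved.

For (3), note that $\hat a\in M\cap C_n$. Every $p\in M\cap C_n$ with $p\le a$ satisfies
$p_i\le\hat a_i$ for $i<n$, hence $p_n\ge\hat a_n$, and hence $\one\preceq p\preceq\hat a$.
This applies to all points of $T(M\cap C_n)$. By Lemma~\ref{lem:order},
\[
 \one\preceq T^k(\one)\preceq T^{k+1}(\one)\preceq p
 \preceq T^{k+1}(\hat a)\preceq T^k(\hat a)\preceq\hat a
\]
for each stationary $p\in C_n$. Both sequences converge by (1), and
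$p^\flat\preceq p\preceq p^\sharp$.

Finally let $p\in C_n$ be a local minimizer. By Theorem~\ref{thm:two}, $p=\gamma(u)$ with
$u\in I_-\cup I_+$. If $u\in I_+$, then $u>0$ and $p_{n-1}>p_n$. Therefore
$p^\sharp_{n-1}>p^\sharp_n$, and $p^\sharp=\gamma(u^\sharp)$ by Lemma~\ref{lem:onpath}.
From $p^\sharp_n\le p_n$ we get $u^\sharp\ge u$. But $u$ is the largest zero of $g$, so
$p=p^\sharp$.

If $u\in I_-$, then $a_{n-1}>a_n$ or $u\le0$, by Lemma~\ref{lem:shape}. In the latter case
$p^\flat_n\ge p_n\ge a_n/2$. Either way, Lemma~\ref{lem:onpath} gives
$p^\flat=\gamma(u^\flat)$, and $u^\flat\le u$. But $u$ is the smallest zero of $g$, so
$p=p^\flat$. Since $C_n$ contains a global minimizer, the proof is complete.
\end{proof}

If $D>1$, $D\notin(6,2^n)$ and $a_{n-1}>a_n$, then Lemmas~\ref{lem:onpath}
and~\ref{lem:window} leave only one stationary point in $C_n$. A single run from any
$p^0\in M\cap C_n$ then converges to the global minimizer.

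\subsection{Damping}

The rate $1-\sqrt D$ deteriorates as $D\to0$, and the derivative $-J$ is negative
semidefinite. This agrees with the slow, alternating convergence reported in
\cite[Section~6]{JS}. A fixed amount of damping removes it.

\begin{theorem}
Let $0\le D\le1$, $p^0\in M$, and $p^{k+1}\coloneqq(p^k)^{1/3}\,T(p^k)^{2/3}$. Then
\[
 \norm{\log p^k-\log p^*}_2\le3^{-k}\norm{\log p^0-\log p^*}_2 .
\]
\end{theorem}

\begin{proof}
In logarithmic coordinates the iteration map is $\xi\mapsto\frac13\xi+\frac23F(\xi)$, and it
fixes $\log p^*$. Its derivative is $\frac13I-\frac23J$, where we set $J=0$ if $D=1$. This
matrix is symmetric, and by~\eqref{eq:spectrum} its eigenvalues lie in
$[-\frac13,\frac13]$.
\end{proof}

\subsection{Bisection}

For $D\ge4$, Theorem~\ref{thm:main} provides no rate, and it does not cover $D<0$. Bisection
treats all matrices at a uniform cost. We count exact arithmetic operations, comparisons and
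square roots.

For $D\le1$ we bisect on $\tau\in[0,1]$ in~\eqref{eq:tau}. Apart from the parameter and the
sign of $a_n$, this is the method of \cite[Section~5.1]{JS}. Each component is
$1$-Lipschitz in $\tau$, so $k$ steps give the global minimizer up to $2^{-k}$ in the maximum
norm. For $D>1$, a bisection on the sign of $g$ may find the wrong zero. We use two tests
instead, both of which can be evaluated from~\eqref{eq:h} in $O(n)$ operations:
\[
 B_-(u):\ u\in I_-\text{ and }\product(\gamma(u))>1,\qquad
 B_+(u):\ u\notin I_+\text{ or }\product(\gamma(u))\ge1 .
\]

\begin{algorithm}[H]
 \caption{Double bisection for $D>1$}\label{alg:bisection}
 \DontPrintSemicolon
 \For{$*\in\{-,+\}$}{
  $l\leftarrow-1$, $r\leftarrow1$, $u\leftarrow0$\;
  \For{$j=1,\dots,k$}{
   \leIf{$B_*(u)$}{$l\leftarrow u$}{$r\leftarrow u$}
   $u\leftarrow(l+r)/2$\;
  }
  $q^*\leftarrow\big(\gamma_1(u),\dots,\gamma_{n-1}(u),\,1/\prod_{i<n}\gamma_i(u)\big)^T$\;
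 }
 \Return whichever of $q^-,q^+$ is closer to $a$\;
\end{algorithm}

\begin{theorem}
Let $D>1$ and $\varepsilon\coloneqq(n-1)2^{-k}$. Algorithm~\ref{alg:bisection} takes $O(nk)$
operations. For each local minimizer $p\in C_n$, one of the points $q^\pm\in M$ satisfies
$\norm{\log q^\pm-\log p}_\infty\le\varepsilon$. The returned point $q$ satisfies
\[
 \norm{a-q}_2\le\min_{P\in\SL(n)}\norm{A-P}_F+(e^\varepsilon-1)\norm{A}_F .
\]
\end{theorem}

\begin{proof}
Write $p=\gamma(u_*)$ with $u_*\in I_-\cup I_+$, and apply Lemma~\ref{lem:shape}. If
$u_*\in I_-$, then $B_-(u)$ holds exactly for $u<u_*$. If $u_*\in I_+$, then $B_+(u)$ holds
exactly for $u\le u_*$. So one of the two bisections ends with $\abs{u-u_*}\le2^{-k}$. Since
$\abs{v_i'}=\rho_i^2\abs u/v_i\le1$ for $u\ne0$, the functions $\log\gamma_i$ with $i<n$ are
$1$-Lipschitz. This proves the first estimate. Apply it to a global minimizer $p$. As
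$p\le a$, we get $\norm{q^\pm-p}_2\le(e^\varepsilon-1)\norm a_2$, and the second estimate
follows from the triangle inequality.
\end{proof}

\section{Examples}

\subsection{The smallest multiplier}

Let $n\ge3$ and $a=\alpha\one$ with $1<\alpha<2$. Then $h(u)=n-2-nu$. The point
$\one=\gamma(1-2/\alpha)$ is a strict local minimizer of $\dist{a}$ with multiplier
$\alpha-1$, and it equals $p^\flat$. For $x\ge1$ put $y\coloneqq x^{1-n}$,
$p(x)\coloneqq(x,\dots,x,y)^T$ and $\psi(x)\coloneqq\dist{a}(p(x))$. Then
\begin{equation}\label{eq:psi}
 x\psi'(x)=(n-1)(x-y)(x+y-\alpha).
\end{equation}
The strictly convex function $x+y$ attains its minimum $\alpha_0\coloneqq nx_0/(n-1)<2$ at
$x_0\coloneqq(n-1)^{1/n}$. For $\alpha>\alpha_0$ let $x>x_0$ solve $x+y=\alpha$. Then
$p(x)=\gamma(u)$ with $u=(x^n-1)/(x^n+1)>\frac{n-2}n$. This is a second strict local
minimizer, hence equal to $p^\sharp$, and its multiplier is $xy$.

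In the limit $\alpha=2$, equation~\eqref{eq:psi} shows that $\psi$ decreases strictly between
$1$ and this solution. So for $\alpha$ slightly below $2$, the point $p^\sharp$ is strictly
closer to $a$ than $p^\flat$. In the limit $\alpha=\alpha_0$ it shows that
$\psi(x_0)>\psi(1)$, while the multipliers satisfy
\[
 x_0^{2-n}-(\alpha_0-1)=\frac{(x_0-1)(x_0-n+1)}{n-1}<0 .
\]
So for $\alpha$ slightly above $\alpha_0$, the point $p^\flat$ is strictly closer, although
its multiplier is strictly larger. The two zeros of $g$ are simple and different from $0$, and
therefore both situations persist for all $a\in C_n$ near $\alpha\one$. In particular, neither
initial iterate in Theorem~\ref{thm:main} can be omitted.

Baaijens and Draisma~\cite[Problem~4.2]{BD} ask whether, for generic $A$, the real multiplier
of smallest absolute value belongs to the closest matrix $X$ with $\det X=\pm1$. Consider the
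open set of matrices $A$ whose vector $a$ is in the second situation. By Mirsky's
inequality~\cite{Mirsky}, the Frobenius distance of two matrices is at least the Euclidean
distance of their ordered singular values. Hence $X$ has the singular values $p^\flat$, and its
multiplier has the absolute value
\[
 \frac{\norm{A-X}_F}{\norm{X^{-1}}_F}=\frac{\norm{a-p^\flat}_2}{\norm{(p^\flat)^{-1}}_2}.
\]
This is the multiplier of $p^\flat$, and the positive multiplier of $p^\sharp$ is smaller. The
answer is therefore negative for all $n\ge3$.

\subsection{A step that increases the distance}

Jaap and Sander conjecture that $\dist{a}(T(p))\le\dist{a}(p)$ also holds for $D<1$
\cite[Conjecture~5.4]{JS}. Let $n\ge3$ and $p=(2,2,1,\dots,1,\frac14)^T\in M\cap C_n$. For
$a=0$ we have $T(p)=p^{-1}$, and
\[
 \dist{a}(T(p))-\dist{a}(p)=\frac12\Big(\frac{33}2-\frac{129}{16}\Big)>0 .
\]
By continuity the distance also increases for all sufficiently small $a>0$. So the conjecture
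fails for general initial iterates, even though the iteration converges for these $a>0$ by
Theorem~\ref{thm:main}.

\section{Uniqueness and smoothness of the projection}

We return to matrices, and write $\Pi(A)$ for the closest point in $\SL(n)$ when it is unique.

\subsection{Sufficient conditions}

Linearizing the equations $A=P+\lambda P^{-T}$ and $\det P=1$ gives the system
\begin{equation}\label{eq:linearized}
 \dot P-\lambda P^{-T}\dot P^TP^{-T}+\dot\lambda P^{-T}=\dot A,\qquad\tr(P^{-1}\dot P)=0
\end{equation}
of \cite[Section~7]{JS}. Multiplying the first equation by $\dot P$ in the Frobenius product,
we obtain
\begin{equation}\label{eq:energy}
 Q(\dot P)=\tr(\dot A^T\dot P).
\end{equation}

\begin{lemma}\label{lem:coercive}
Let $0<D<4$ and $P=U\diag(p^*)V^T$. Then $Q(X)\ge(1-\kappa)\norm X_F^2$ for all tangent
vectors $X$ at $P$.
\end{lemma}

\begin{proof}
If $D=1$, then $\lambda=0$. Otherwise $\lambda/(p^*_i)^2=\sigma w_i$, because $p^*$ is a fixed
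point of $T$. By~\eqref{eq:weights} we have for $i\ne j$
\begin{align*}
 (1+\sqrt{w_iw_j})^2&\le(1+w_i)(1+w_j)\le D&&\text{if $D>1$,}\\
 (1-\sqrt{w_iw_j})^2&\ge(1-w_i)(1-w_j)\ge D&&\text{if $D<1$.}
\end{align*}
Thus $\sqrt{w_iw_j}\le\kappa$, and the eigenvalues~\eqref{eq:offdiag} are at least $1-\kappa$.
The domain of $Q_0$ is the orthogonal complement of the vector $\sqrt w$. Let $N$ be the
orthogonal projection onto it, and $B\coloneqq\diag(\sqrt w)N$. Then $BB^T=J$, so
\eqref{eq:spectrum} gives $\sum_iw_iy_i^2=\norm{By}_2^2\le\kappa\norm y_2^2$ on that domain.
Hence $Q_0(y)\ge(1-\kappa)\norm y_2^2$.
\end{proof}

\begin{theorem}\label{thm:smooth}
Suppose that one of the following holds:
\begin{enumerate}
 \item $0<\det A<4$;
 \item the smallest singular value of $A$ is simple, and $\det A\notin(6,2^n)$.
\end{enumerate}
Then $\dist{A}$ has exactly one local minimizer on $\SL(n)$, the system~\eqref{eq:linearized}
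is uniquely solvable there, and $\Pi$ is single-valued and real analytic near $A$. In the
first case,
\begin{equation}\label{eq:derivative}
 \norm{\Pi'(A)\dot A}_F\le\frac{\norm{\dot A}_F}{1-\abs{1-\sqrt{\det A}}}
 \qquad\text{for all $\dot A\in\R^{n\times n}$.}
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:two}, $\dist{a}$ has exactly one local minimizer $p$ in $C_n$. It satisfies
$p_i=p_j$ whenever $a_i=a_j$. In the first case this holds because swapping $p_i$ and $p_j$
gives a stationary point, and there is only one. In the second case $a_{n-1}>\abs{a_n}$, and it
follows from~\eqref{eq:tau} or from the definition of~$\gamma$. By Lemmas~\ref{lem:reduction}
and~\ref{lem:independent}, $\dist{A}$ has exactly one local minimizer~$P$.

The form $Q$ is positive definite at $P$. In the first case this is Lemma~\ref{lem:coercive}.
In the second, \eqref{eq:pm} gives $\abs\lambda<p_{n-1}p_n$, so the
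eigenvalues~\eqref{eq:offdiag} are positive. Moreover $Q_0$ is positive definite, because
$\lambda\le0$ if $D\le1$, and by Lemmas~\ref{lem:second} and~\ref{lem:window} if $D>1$.

By~\eqref{eq:energy}, $\dot A=0$ now implies $\dot P=0$ and then $\dot\lambda=0$. So the
linearization is invertible, and the implicit function theorem gives a locally unique analytic
branch of stationary pairs through $(P,\lambda)$. As $A'\to A$, the closest points $P'$ of $A'$
converge to $P$, by boundedness and the uniqueness of $P$. Their multipliers
$\frac1n\tr(P'^T(A'-P'))$ converge to $\lambda$. Hence they lie on this branch. Finally,
\eqref{eq:derivative} follows from~\eqref{eq:energy} and Lemma~\ref{lem:coercive}.
\end{proof}

\subsection{Optimality}

By Theorem~\ref{thm:two}, no determinant in $(6,2^n)$ can be admitted in the second condition.
The constants in the first condition and in the estimate cannot be improved either.

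\begin{lemma}
Let $n\ge2$. For each $D\in(0,4)$, the constant in~\eqref{eq:derivative} is the smallest one
valid for all matrices of determinant $D$. For each $D\le0$ and each $D>4$, some matrix of
determinant $D$ has infinitely many closest points in $\SL(n)$.
\end{lemma}

\begin{proof}
For $D=1$ the derivative is an orthogonal projection and has norm $1$. For other $D\in(0,4)$
choose positive weights satisfying~\eqref{eq:weights}, with $w_1=w_2$ arbitrarily close
to~$\kappa$. Let $p\in M$ be proportional to $w^{-1/2}$, and
$A\coloneqq\diag(p(\one+\sigma w))$. Then $p$ is stationary, with the multiplier
$\lambda=\sigma w_ip_i^2$. Theorem~\ref{thm:main}, applied after reordering the coordinates,
gives $\Pi(A)=\diag(p)$. For $\dot A=E_{12}+\sigma E_{21}$, the solution
of~\eqref{eq:linearized} is $\dot P=\dot A/(1-w_1)$. This proves the first claim.

Let $R$ range over the rotations in the last two coordinates. For $D>4$ choose $a$ with
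$v_{n-1}(0)=0$, so that $a_{n-1}=a_n$, and with all other $v_i(0)$ close to $1$.
By~\eqref{eq:g}, $g(0)$ is then close to $\log(D/4)>0$. So all zeros of $g$ are positive, and a
global minimizer $p\in C_n$ has $p_{n-1}>p_n$. Since $R\diag(a)R^T=\diag(a)$, the infinitely
many matrices $R\diag(p)R^T$ are all closest to $\diag(a)$. For $D\le0$ choose $a$ with
$a_n=-a_{n-1}$, and let $p$ be the global minimizer. Then $R\diag(a)R=\diag(a)$, and the
infinitely many matrices $R\diag(p)R$ are all closest to $\diag(a)$.
\end{proof}

\end{document}
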